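\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\br}{\mathbf{R}}
\newcommand{\rh}{\hat{\mathbf{R}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\tD}{\tilde{\Delta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Analysis of Triple Elimination in Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Shahverdikondori, Badri and Kiyavash on \textit{group Pareto set identification}, which states that their \textit{Triple Elimination} algorithm is $(\epsilon,\delta)$-PAC and bounds its sample complexity in terms of the gaps of the instance. The algorithm, its confidence radius and the gaps are unchanged. The proof rests on two observations. First, although the algorithm freezes some of its estimates, the error of an estimated domination margin is always below the current confidence width or below the size of the estimate itself. Second, the accepted groups are exactly the isolated vertices of a graph, and a single edge of this graph bounds the gaps of both its endpoints. The same argument gives a sharper bound that reflects the savings from eliminating dimensions.
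\end{abstract}

\section{Introduction}\label{sec:intro}

In a pure exploration bandit problem, a learner samples unknown distributions, called arms, until it can answer a question about their means with a prescribed confidence. Successive elimination \cite{EMM06} does so by sampling all remaining candidates and discarding those that are clearly worse than another. With vector-valued rewards there may be no best arm, and a natural target is the Pareto set \cite{ACOD16,KKR23,KKR24}.

Shahverdikondori, Badri and Kiyavash \cite{SBK25} extended this problem to groups of arms, where a group is scored in each objective by its best arm for that objective. For example, a buyer may compare suppliers by the cheapest, the fastest and the most reliable product that each offers. Their Triple Elimination (TE) algorithm discards groups, dimensions and arms. Its guarantee \cite[Theorem 3.3]{SBK25}, which we regard as the main theorem of that paper, is the subject of this note. We do not revisit their lower bounds or their results on weighted objectives.

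The original proof, the only one we know of, has thirteen lemmas. It transfers five implications from estimated to true values, distinguishing whether a dimension has been eliminated and which group was ahead at that time. It then treats separately the stopping time, the non-optimal groups, and the optimal groups that fail each of two acceptance tests. We show that most of these distinctions are unnecessary. Appendix~\ref{apx:related} compares the proofs and credits the ideas we reuse.

\subsection{Contributions}
\begin{itemize}
\item We replace the five implications by one inequality, \eqref{eq:key}. Its proof does not track signs, and it is all that the analysis of the groups needs to know about the estimates.
\item We read the two acceptance tests as one test for being an isolated vertex. Correctness, termination and the bound on every group gap then follow from one property of the edges, \eqref{eq:edge}.
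\item We obtain the full theorem with an explicit constant, for both possible readings of its update rule, and a refinement of the arm gaps.
\end{itemize}

\paragraph{Paper Outline.} Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:gpsi} states the algorithm and the theorem. The proof is in Appendix~\ref{apx:proof}. Appendix~\ref{apx:all} supplies its first lemma for the second update rule.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{SBK25}. There are $N\ge2$ groups of $K$ arms each. Every pull of arm $(i,j)\in[N]\times[K]$ returns an independent copy of a random vector $X\in\mathbb{R}^D$ with mean $\bmu_{i,j}\in[0,1]^D$. Superscripts denote coordinates. The coordinates of $X$ may be dependent, and each is $1$-sub-Gaussian: $\mathbb{E}\exp(\lambda(X^d-\mu^d_{i,j}))\le e^{\lambda^2/2}$ for all real $\lambda$. The \textit{efficiency vector} $\br_i$ of group $i$ has coordinates $R_i^d=\max_{j\in[K]}\mu_{i,j}^d$.

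We write $\mathbf{u}\le\mathbf{v}$ if $u^d\le v^d$ for every $d$, and $\mathbf{u}\prec\mathbf{v}$ if all these inequalities are strict. A scalar added to a vector is added to each coordinate. We put $[x]^+=\max(x,0)$ and $\min\emptyset=+\infty$.

\section{Group Pareto Set Identification Problem}\label{sec:gpsi}

We recall the target and the gaps from \cite{SBK25}, explain the obstacle in the analysis, and then state the result.

\begin{definition}[$\epsilon$-Pareto set and PAC guarantee]
Let $\G^*_\epsilon$ consist of the groups $i$ for which no $k$ satisfies $\br_i+\epsilon\prec\br_k$. The members of $\G^*\triangleq\G^*_0$ are called \textit{optimal}. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it has probability at most $\delta$ of stopping with an output $P$ that violates $\G^*\subseteq P\subseteq\G^*_\epsilon$.
\end{definition}

The gaps are built from
\[
m(\mathbf{v},\mathbf{u})\triangleq\Big[\min_d\,(u^d-v^d)\Big]^+,\qquad
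M_\alpha(\mathbf{v},\mathbf{u})\triangleq\Big[\alpha+\max_d\,(v^d-u^d)\Big]^+,\qquad M\triangleq M_0 .
\]
A group $i\notin\G^*$ has gap $\Delta_i\triangleq\max_{k\in\G^*}m(\br_i,\br_k)$. A group $i\in\G^*$ has gap $\Delta_i\triangleq\min(\Delta_i^+,\Delta_i^-)$, where
\[
\Delta_i^+\triangleq\min_{k\in\G^*\setminus\{i\}}\min\big(M(\br_i,\br_k),M(\br_k,\br_i)\big),\qquad
\Delta_i^-\triangleq\min_{k\notin\G^*}\big(M(\br_k,\br_i)+2\Delta_k\big).
\]
For an arm, put $\Delta_{i,j}\triangleq m(\bmu_{i,j},\br_i)$ and $\tD_{i,j}\triangleq\max(\Delta_{i,j},\Delta_i,\epsilon)$.

\subsection{Failure of the Uniform Confidence Bound}

In round $r$, TE compares estimates $\rh_i(r)$ of the efficiency vectors using the radius
\[
\beta_r\triangleq\sqrt{\frac{2\log(4NKDr^2/\delta)}{r}} .
\]
The radius decreases on the real interval $r\ge1$, because $4NKD/\delta>8>e^2$. Define the signed margin of group $k$ over group $i$, and its estimate, by
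\[
h(i,k)\triangleq\min_d\,(R_k^d-R_i^d),\qquad
\hat h_r(i,k)\triangleq\min_d\,\big(\hat R_k^d(r)-\hat R_i^d(r)\big).
\]
Then $m(\br_i,\br_k)=[h(i,k)]^+$ and $M_\alpha(\br_i,\br_k)=[\alpha-h(i,k)]^+$, and likewise for the estimates.

The usual analysis of an elimination algorithm would start from $|h-\hat h_r|<2\beta_r$. This bound is not available here, since an estimate frozen in round $s$ keeps its error while $\beta_r$ continues to shrink. Our substitute is
\begin{equation}\label{eq:key}
\big|h(i,k)-\hat h_r(i,k)\big|<\max\big(2\beta_r,\ |\hat h_r(i,k)|\big).
\end{equation}
In words, a small estimated margin is accurate, and a large one has the correct sign.

\subsection{Triple Elimination Algorithm}

Algorithm~\ref{alg:te} restates TE. It keeps a set $G$ of active groups, a set $\D_i$ of active dimensions for each group, and a set $\A_{i,d}$ of active arms for each dimension of a group. As specified in the text of \cite[Section 3.2]{SBK25}, an arm is sampled only while it is active in some active dimension.

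\begin{algorithm}[ht]
\caption{Triple Elimination \cite{SBK25}}\label{alg:te}
Start with $G=[N]$, $P=\emptyset$, and $\D_i=[D]$, $\A_{i,d}=[K]$ for all $i,d$. In rounds $r=1,2,\dots$, perform the following steps. When $G$ is empty, stop and output $P$.
\begin{enumerate}
\item \textit{Sample.} For $i\in G$, pull once each arm $(i,j)$ with $j\in\bigcup_{d\in\D_i}\A_{i,d}$, and let $\hat\mu^d_{i,j}(r)$ denote the current empirical means. Update $\hat R_i^d(r)$ by \eqref{eq:update} for $d\in\D_i$. For $d\notin\D_i$, keep its previous value.
\item \textit{Reject.} Delete from $G$ each $i$ such that $m(\rh_i(r),\rh_k(r))\ge2\beta_r$ for some $k\in G$.
\item \textit{Freeze.} For $i\in G$, delete from $\D_i$ each $d$ such that $|\hat R_k^d(r)-\hat R_i^d(r)|\ge4\beta_r+\epsilon$ for all $k\in G\setminus\{i\}$.
\item \textit{Drop arms.} For $i\in G$ and $d\in\D_i$, delete from $\A_{i,d}$ each $j$ with $\hat\mu_{i,j}^d(r)\le\hat R_i^d(r)-2\beta_r$.
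\item \textit{Accept.} Move $P_2$ from $G$ to $P$, where
\begin{align*}
P_1&=\{i\in G: M_\epsilon(\rh_i(r),\rh_k(r))\ge2\beta_r\text{ for all }k\in G\setminus\{i\}\},\\
P_2&=\{i\in P_1: M_\epsilon(\rh_k(r),\rh_i(r))\ge2\beta_r\text{ for all }k\in G\setminus P_1\}.
\end{align*}
\end{enumerate}
\end{algorithm}

The update in \cite{SBK25} can be read in two ways:
\begin{equation}\label{eq:update}
\hat R_i^d(r)=\max_{j\in\A_{i,d}}\hat\mu_{i,j}^d(r)
\qquad\text{or}\qquad
\hat R_i^d(r)=\max_{j\in[K]}\hat\mu_{i,j}^d(r).
\end{equation}
The original proof applies the radius $\beta_r$ to every mean in the maximum, which fits the first rule. The description of the algorithm suggests the second, in which some means may be based on fewer than $r$ samples. We cover both.

\begin{restatable}[Correctness and Upper Bound for TE]{theorem}{teBound}\label{thm:main}
For every $\epsilon>0$ and $\delta\in(0,1)$, and under either update rule, Algorithm~\ref{alg:te} is $(\epsilon,\delta)$-PAC. If $\epsilon\le1$, then on every instance, with probability at least $1-\delta$, it stops after at most
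\[
\sum_{i\in[N]}\sum_{j\in[K]}\frac{C}{\tD_{i,j}^2}\log\left(\frac{NKD}{\delta\tD_{i,j}}\right)
\]
pulls, where $C=2^{16}$. If $\epsilon>1$, the same bound holds with each $\tD_{i,j}$ replaced by $1$.
\end{restatable}

This is \cite[Theorem 3.3]{SBK25} with its implicit conventions written out. Lemma B.2 of that paper also requires $N\ge2$ and a gap of at most $1$. Some convention for large $\epsilon$ is unavoidable, since the displayed sum is negative when $\epsilon>NKD/\delta$. We have not optimized $C$.

\begin{remark}\label{rem:dim}
The proof uses Step 3 only through the fact that freezing requires a separation of $4\beta_r$. It therefore applies unchanged if the term $\epsilon$ is deleted from that step, or if the step is omitted as in \cite[Remark 3.4]{SBK25}. When the step is performed, the theorem also holds, with $C$ doubled, after replacing $\Delta_{i,j}$ by
\[
\Gamma_{i,j}\triangleq\min_{d}\,\max\Big(R_i^d-\mu_{i,j}^d,\ \min_{k\ne i}|R_k^d-R_i^d|\Big)\ \ge\ \Delta_{i,j}.
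\]
Thus an arm is cheap if it is nearly best only in dimensions where its group is far from all others.
\end{remark}

\section{Conclusion}

The guarantee for TE follows from one inequality for margins and one property of a graph. The analysis of the groups applies to any estimates that satisfy \eqref{eq:key}, however they are computed. It would be interesting to know whether other rules for freezing estimates preserve this inequality at a lower sampling cost.

\newpage
\appendix

\noindent Appendix~\ref{apx:related} reviews earlier work. Appendix~\ref{apx:proof} proves Theorem~\ref{thm:main} and Remark~\ref{rem:dim}. Appendix~\ref{apx:all} treats the second update rule.

\section{Discussion on Related Work}\label{apx:related}

\paragraph{Pure Exploration in Multi-Objective Bandits.}
The accept/reject scheme with the sets $P_1$ and $P_2$, and the Pareto gaps, originate with Auer et al.\ \cite{ACOD16}. So does the principle that a dominating arm must stay active until the arms it dominates are gone; see also \cite[Section 4]{KKR25}. Signed margins are used by Kone, Kaufmann and Richert \cite{KKR23}. Our two upper bounds on the gap of an optimal group are close to their rewriting of the gaps in \cite[Lemma 1]{KKR24}. More recently, \cite{XLJ26} maintains a candidate set of arms for each objective in a different identification problem. These papers analyze other algorithms, and their theorems do not cover TE.

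\paragraph{The Original Analysis.}
The closest work is \cite[Appendix B.1]{SBK25}. We reuse the observation, from its Lemma B.5, that an estimated difference moves by less than $2\beta_s$ after one of its terms is frozen in round $s$. What we add is to express the consequence as \eqref{eq:key}, a form that passes directly to a minimum over dimensions. This removes the case analysis of their Lemma B.6. The graph argument then replaces their Lemmas B.7--B.12. Termination needs no separate proof, and neither do the groups in $P_1\setminus P_2$.

\paragraph{Single-Objective Case.}
Within one group and one dimension, TE runs successive elimination. Our Lemma~\ref{lem:arms}, under the first update rule, and the final inversion of $\beta_r$ are the standard arguments for that method \cite{EMM06}. They correspond to Lemmas B.1--B.4 and B.13 of \cite{SBK25}, and we claim no novelty for them. Appendix~\ref{apx:all} uses the exponential supermartingale familiar from the Cram\'er--Lundberg ruin bound.

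\section{Proofs of Section~\ref{sec:gpsi}}\label{apx:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\teBound*

We prove one lemma for each kind of elimination and then count the pulls.

\begin{lemma}[Arms]\label{lem:arms}
On an event $\E$ of probability at least $1-\delta$, we have $|\hat R_i^d(r)-R_i^d|<\beta_r$ whenever this estimate is updated, and $R_i^d-\mu_{i,j}^d<4\beta_r$ whenever $j\in\A_{i,d}$ is tested and kept in Step 4 of round $r$.
\end{lemma}

\begin{proof}
We treat the first rule in \eqref{eq:update} here and the second in Appendix~\ref{apx:all}. Draw an infinite sequence of samples for each arm in advance, and let $\bar\mu_{i,j}^d(r)$ be the mean of the first $r$ in coordinate $d$. Let $\E$ be the event that $|\bar\mu_{i,j}^d(r)-\mu_{i,j}^d|<\beta_r$ for all $i,j,d,r$. By the sub-Gaussian tail bound, each one-sided violation has probability at most $p_r\triangleq e^{-r\beta_r^2/2}=\delta/(4NKDr^2)$. Hence $\mathbb{P}(\E^c)\le2NKD\sum_rp_r=\pi^2\delta/12<\delta$.

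When $\hat R_i^d(r)$ is updated, every arm in $\A_{i,d}$ has exactly $r$ samples, so $\hat R_i^d(r)<R_i^d+\beta_r$ on $\E$. An arm with $\mu_{i,j}^d=R_i^d$ has $\bar\mu_{i,j}^d(r)>R_i^d-\beta_r>\hat R_i^d(r)-2\beta_r$. It is therefore never dropped, and $\hat R_i^d(r)>R_i^d-\beta_r$. Finally, an arm kept in Step 4 satisfies
\begin{equation}\label{eq:kept}
\mu_{i,j}^d+\beta_r>\bar\mu_{i,j}^d(r)>\hat R_i^d(r)-2\beta_r>R_i^d-3\beta_r,
\end{equation}
which is the second claim.
\end{proof}

From now on we assume $\E$. The rest of the proof is deterministic and applies to both update rules.

\begin{lemma}[Dimensions]\label{lem:dims}
Inequality \eqref{eq:key} holds for all distinct groups $i,k$ that are active at the start of round $r$.
\end{lemma}

\begin{proof}
Put $\phi(z)=\max(2\beta_r,|z|)$. Fix $d$, and write $x=R_k^d-R_i^d$ and $x_t=\hat R_k^d(t)-\hat R_i^d(t)$. Let $s\le r$ be the last round in which both estimates were updated. From round $s$ on, both are within $\beta_s$ of their true values by Lemma~\ref{lem:arms}, so $|x-x_r|<2\beta_s$.

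If $s<r$, one estimate was frozen in round $s$, which requires $|x_s|\ge4\beta_s$. It has not moved since, and the other has moved by less than $2\beta_s$, so $|x_r|>2\beta_s$. Thus $2\beta_s\le\phi(x_r)$ whether $s<r$ or $s=r$, and
\begin{equation}\label{eq:coord}
x_r-\phi(x_r)<x<x_r+\phi(x_r).
\end{equation}
Since $\phi$ is $1$-Lipschitz, both maps $z\mapsto z\pm\phi(z)$ are nondecreasing and so commute with minima. Taking the minimum over $d$ in \eqref{eq:coord} gives \eqref{eq:key}.
\end{proof}

\begin{lemma}[Groups]\label{lem:groups}
No group in $\G^*$ is rejected, and no group outside $\G^*_\epsilon$ is accepted. If group $i$ is still active at the end of round $r$, then $\epsilon<4\beta_r$ and $\Delta_i<12\beta_r$.
\end{lemma}

\begin{proof}
For each group $i$, choose $i^*\in[N]$ maximizing $h(i,\cdot)$, and put $g_i=h(i,i^*)\ge h(i,i)=0$. Then $\br_i\le\br_{i^*}$. Also $i^*$ is optimal, because $\br_{i^*}\prec\br_k$ would give $h(i,k)>g_i$. By the definitions, $\Delta_i=g_i$ for $i\notin\G^*$, and $\G^*_\epsilon=\{i:g_i\le\epsilon\}$.

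\textit{The graph.} Let $G_r$ be the set $G$ after Step 2 of round $r$. For distinct $i,k\in G_r$, draw an edge $i\to k$ if $\hat h_r(i,k)>\epsilon-2\beta_r$, that is, if $M_\epsilon(\rh_i(r),\rh_k(r))<2\beta_r$. Then $P_1$ consists of the vertices with no outgoing edge. As no edge starts in $P_1$, the accepted set $P_2$ consists exactly of the isolated vertices. Moreover,
\begin{equation}\label{eq:edge}
h(i,k)>\epsilon\quad\Longrightarrow\quad i\to k\quad\Longrightarrow\quad\max\big(\epsilon,|h(i,k)|\big)<4\beta_r .
\end{equation}
Indeed, $\hat h_r(i,k)<2\beta_r$ because $i$ was not rejected. If $\hat h_r(i,k)\le-2\beta_r$, there is no edge and \eqref{eq:key} gives $h(i,k)<0$, so both implications are vacuous. Otherwise $|\hat h_r(i,k)|<2\beta_r$, so \eqref{eq:key} gives $|h(i,k)-\hat h_r(i,k)|<2\beta_r$, and both implications follow.

\textit{Correctness.} If $i$ is rejected, then $\hat h_r(i,k)\ge2\beta_r$ for some $k$, so $h(i,k)>0$ by \eqref{eq:key} and $i$ is not optimal. Now suppose $g_i>\epsilon$. Whenever $i$ and $i^*$ both lie in $G_r$, they are joined by an edge, so neither is accepted. Since $i^*$ is never rejected, it stays active as long as $i$ does. Therefore
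\begin{equation}\label{eq:witness}
i\in G_r\ \text{ and }\ g_i>\epsilon\quad\Longrightarrow\quad i\to i^* ,
\end{equation}
and no such $i$ is accepted.

\textit{Gaps.} Let $i$ be active at the end of round $r$. It is not isolated, so it shares an edge with some $k$, and \eqref{eq:edge} gives $\epsilon<4\beta_r$. Consequently $g_l<4\beta_r$ for every $l\in G_r$: either $g_l\le\epsilon$, or \eqref{eq:witness} and \eqref{eq:edge} apply. This settles the case $i\notin\G^*$, so let $i\in\G^*$.

If $h(k,i)>-4\beta_r$, use $\Delta_i^+$ when $k$ is optimal and $\Delta_i^-$ when it is not, to get
\[
\Delta_i\le M(\br_k,\br_i)+2g_k<12\beta_r .
\]
If $h(k,i)\le-4\beta_r$, then $k^*\ne i$, and by \eqref{eq:edge} the edge must be $i\to k$. Hence
\[
\Delta_i\le M(\br_i,\br_{k^*})\le M(\br_i,\br_k)\le|h(i,k)|<4\beta_r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:groups}, on $\E$ the algorithm stops no later than the first round with $4\beta_r\le\epsilon$, and its output is correct. By Lemmas~\ref{lem:arms} and~\ref{lem:groups}, arm $(i,j)$ is pulled in round $r+1\ge2$ only if $\tD_{i,j}<12\beta_r$.

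It remains to solve for $r$. Put $B=NKD/\delta>2$ and $f(u)=u^{-2}\log(B/u)$. Let $u=\min(\tD_{i,j},1)$, $y=B/u>2$ and $r_0=2^{14}f(u)>1$. Then $4Br_0^2=2^{30}Bu^{-4}\log^2y\le y^{36}$, so
\[
(12\beta_{r_0})^2\le\frac{288\cdot36}{2^{14}}\,u^2<u^2 .
\]
As $\beta_r$ decreases, the arm is pulled at most $r_0+1\le2^{15}f(u)$ times. This proves the bound if $\epsilon>1$ or if all $\tD_{i,j}\le1$.

In the remaining case some $\Delta_i>1$. Since the means lie in $[0,1]$, this forces $\G^*=\{i\}$, and all other groups have gaps at most $1$. Fix $k\ne i$. Then $k^*=i$, so $\Delta_i\le2\Delta_k\le2<B$ and $f(\tD_{i,j})>0$. The pulls of arm $(i,j)$ number at most $2^{15}f(1)\le2^{15}f(\tD_{k,j})$. Charging them to the term of arm $(k,j)$ gives the bound with $C=2^{16}$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:dim}}

Only the claim about $\Gamma_{i,j}$ needs proof. If arm $(i,j)$ is pulled in round $r+1\ge2$, it was kept in round $r$ in some dimension $d$ that was not frozen. Then $R_i^d-\mu_{i,j}^d<4\beta_r$, and some $k\in G_r\setminus\{i\}$ has $|\hat R_k^d(r)-\hat R_i^d(r)|<4\beta_r+\epsilon<8\beta_r$. By \eqref{eq:coord}, $|R_k^d-R_i^d|<16\beta_r$. Hence $\max(\Gamma_{i,j},\Delta_i,\epsilon)<16\beta_r$. Since $\Gamma_{i,j}\le1$, the count above applies with $r_0=2^{15}f(u)$, using $4Br_0^2\le y^{38}$ and $512\cdot38<2^{15}$. \qed

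\section{Correctness of the Second Update Rule}\label{apx:all}

We prove Lemma~\ref{lem:arms} when dropped arms remain in the maximum. The point is that, with high probability, the empirical mean of a dropped arm never climbs back above $R_i^d$. We use Ville's inequality \cite{Vil39}: a nonnegative supermartingale $(Z_n)_{n\ge r}$ satisfies $\mathbb{P}(\sup_nZ_n\ge c)\le\mathbb{E}[Z_r]/c$ for every $c>0$.

Suppress the indices $i$ and $d$. For each $j$ and $r$, consider two events:
\begin{itemize}
\item[(a)] $\bar\mu_j(r)\ge\mu_j+\beta_r$;
\item[(b)] $\bar\mu_j(r)\le R-\beta_r$, and either $\mu_j=R$ or $\bar\mu_j(n)>R$ for some $n>r$.
\end{itemize}
Each has probability at most $p_r=e^{-r\beta_r^2/2}$. This is the sub-Gaussian tail bound, except for (b) when $\gamma\triangleq R-\mu_j>0$. In that case let $W_n=n(\bar\mu_j(n)-\mu_j)$ and
\[
Z_n=\exp\Big(-\beta_rW_r-\tfrac12r\beta_r^2+2\gamma(W_n-W_r)-2\gamma^2(n-r)\Big),\qquad n\ge r .
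\]
By sub-Gaussianity, $(Z_n)$ is a supermartingale with $\mathbb{E}[Z_r]\le1$. On (b) we have $W_r\le r(\gamma-\beta_r)$ and $W_n>n\gamma$ for some $n>r$. For this $n$, substitution gives $\log Z_n>\frac12r\beta_r^2+r\gamma\beta_r$, so $Z_n>1/p_r$. Ville's inequality gives the claimed probability.

Let $\E$ be the event that neither (a) nor (b) occurs for any $i,j,d,r$. As before, $\mathbb{P}(\E^c)\le2NKD\sum_rp_r<\delta$. On $\E$ we show $|\hat R(r)-R|<\beta_r$ by induction over the rounds in which $\hat R$ is updated. An arm dropped in a round $s<r$ had $s$ samples at that time, and
\[
\bar\mu_j(s)\le\hat R(s)-2\beta_s<R-\beta_s .
\]
Since (b) fails, $\mu_j<R$, and the empirical mean of this arm has been at most $R$ ever since. The other arms have $r$ samples and include every arm with mean $R$. Since (a) fails for all of them, $\hat R(r)<R+\beta_r$. Since (b) fails for an arm with mean $R$, also $\hat R(r)>R-\beta_r$. This completes the induction. Finally, \eqref{eq:kept} uses only this lower bound and the failure of (a), so the second claim of the lemma holds as well. \qed

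\end{document}
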